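# FPTAS for pairwise minimization of bounded rank-width, with a sharp threshold for half-products

Claude

*Autonomous unpublished manuscript*

**Abstract**

Half-products admit a fully polynomial time approximation scheme (FPTAS), but the guarantee can be lost when a constant is added to the objective. We show that every sum of nonnegative one- and two-variable tables over finite domains admits an FPTAS if its interaction matrix has bounded rank-width over the rationals. Half-products have rank-width at most one. The interactions may have any signs and magnitudes, and a knapsack constraint is allowed. Consequently, a quadratic pseudo-boolean function of bounded rank-width admits an FPTAS whenever its roof-dual bound is nonnegative. If the roof dual is replaced by the next bound in the Boros–Crama–Hammer hierarchy, even a half-product plus a constant is NP-hard to approximate within a factor of $2^n$. For Ising-type costs of rank-width $k$, we reduce the running time to $2^{O(k^2)}\varepsilon^{-O(k)}$ times a fixed polynomial. The exponent $O(k)$ is optimal under the Exponential Time Hypothesis. Finally, for recursively enumerable classes of cut-rank bounds and unrestricted finite domains, bounded rank-width is necessary for an FPTAS unless FPT = W[1].

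*Keywords:* Quadratic pseudo-boolean functions; Half-products; Rank-width; Roof duality; Approximation scheme

## 1. Introduction

A *half-product* is a function of $x\in\{0,1\}^n$ of the form
$$f(x)=-\sum_i p_ix_i+\sum_{i<j}q_ir_jx_ix_j,$$
where the $p_i,q_i,r_i$ are nonnegative integers. Badics and Boros [2] proved that minimizing it is NP-hard and admits an FPTAS. In scheduling applications the actual cost is usually $h=f+K$ for a constant $K$. Writing a star for a minimum value, *$h$-minimization* asks for an $x$ with $h(x)-h^*\le\varepsilon|h^*|$, where $0<\varepsilon\le1$. Since $|h^*|$ can be exponentially smaller than $|f^*|$, this is a different approximation problem.

We need two classical lower bounds. A *posiform* is a nonnegative combination of products of the literals $x_i$ and $\bar x_i=1-x_i$, with a constant term allowed. A function has a posiform of degree at most $d$ exactly when it is a sum of nonnegative functions of at most $d$ variables. For quadratic $f$ and $d=2,3$, let $C_d(f)$ be the largest constant $C$ for which $f-C$ has such a posiform. Then $C_2(f)\le C_3(f)\le f^*$, and both bounds are computable by linear programming. The first is the *roof dual* of Hammer, Hansen and Simeone [12]. The second is the next member of the hierarchy of Boros, Crama and Hammer [4].

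Past work on $h$-minimization has treated one family at a time. An FPTAS exists when $|f^*|/|h^*|$ is polynomially bounded [19], and for *positive* half-products, where $K\ge P=\sum_ip_i$ [15]. Erel and Ghosh [9] gave an $O(n^2/\varepsilon)$ scheme for $f$, and a scheme for $h$ when the cost of a partial assignment is nonnegative and never decreases as variables are added. Kellerer and Strusevich treated symmetric quadratic functions [16] and convex positive half-products [17] under a knapsack constraint. Xu [25] obtained a strongly polynomial scheme for the former, and Halman et al. [11] treated related nonlinear objectives under nested constraints.

Erel and Ghosh sought a single framework for such problems. They left the existence of an FPTAS open for a range of constants, and attributed the tractability of half-products to the way assigned variables separate from unassigned ones [9, Sections 3.1 and 2.4]. This raises two questions. Which constants allow an FPTAS? And how much separation does an FPTAS need?

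We measure separation by *rank-width* [22]: the variables must split recursively into sets whose interaction with the remaining variables has small rank. Our results are as follows.

- Every nonnegative pairwise cost of bounded rank-width admits an FPTAS, even with a knapsack constraint or a fixed number of criteria of bounded joint rank-width (Theorem 1).
- For quadratic $f$ of bounded rank-width, $h$-minimization admits an FPTAS whenever $K+C_2(f)\ge0$ (Theorem 2). Under the condition $K+C_3(f)>0$, it is NP-hard to approximate within $2^n$, even for half-products. The case left open in [9] is also NP-hard (Theorem 4).
- For Ising-type costs, the degree of the running time in the input length can be made independent of the rank-width (Theorem 3). Under the Exponential Time Hypothesis (ETH), the exponents for a single criterion in Theorems 1 and 3 have the right order (Theorem 5).
- Among recursively enumerable hypotheses that only bound cut ranks and leave the domains unrestricted, bounded rank-width is exactly what gives an FPTAS, unless FPT = W[1] (Theorem 6).

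The closest work on rank-width concerns graphs. Bergougnoux and Kanté [3] solve unweighted Max-Cut in $n^{O(k)}$ time at rational rank-width $k$, by counting equivalence classes across cuts as in [21]. That count relies on small integer entries. Lampis [20] gives a parameterized scheme for Max-Cut at bounded clique-width. DeHaan and Lee [7] give an $n^{O(k/\varepsilon^2)}$ scheme for Boolean Max-2-CSP on constraint graphs of rank-width $k$. Their hypothesis is incomparable with ours; their scheme is not fully polynomial, and its error is relative to the number of satisfied constraints. Exact algorithms are known for certain objectives of fixed total rank [1,8].

We use state-space thinning [13,24], approximate Pareto sets [23], and the counting of cells in hyperplane arrangements [1]. The new difficulty is to obtain a *relative* error when the optimum is exponentially smaller than the coefficients. The nonnegative tables need not have low rank, and the low-rank factors need not be nonnegative. We therefore use the tables to bound the error and the factors to count the states.

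## 2. Pairwise minimization

Let $V=\{1,\dots,n\}$ with $n\ge2$. Variable $x_i$ takes values in a finite nonempty set $D_i$, and $N=\sum_i|D_i|$. A *pairwise cost* is a function
$$h(x)=\sum_i u_i(x_i)+\sum_{i<j}c_{ij}(x_i,x_j), \tag{1}$$
given by explicit tables of nonnegative rationals. We put $c_{ji}(\beta,\alpha)=c_{ij}(\alpha,\beta)$ and write $L$ for the input length.

Fix $o_i\in D_i$ for each $i$. The *interaction matrix* of $h$ has entries
$$A_{(i,\alpha),(j,\beta)}=c_{ij}(\alpha,\beta)-c_{ij}(\alpha,o_j)-c_{ij}(o_i,\beta)+c_{ij}(o_i,o_j)\qquad(i\ne j).$$
These are second differences of $h$, so they do not depend on the representation (1). For $S\subseteq V$, let $\rho_h(S)$ be the rank over $\mathbb Q$ of the submatrix with $i\in S$ and $j\notin S$. For a quadratic function of binary variables, this is the rank of the block $(a_{ij})_{i\in S,j\notin S}$ of its symmetric matrix of quadratic coefficients.

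A *layout* is a rooted binary tree whose leaves are the variables. We identify each node with the set of leaves below it. The *width* of a layout is the maximum of $\rho_h$ over its nodes, and the *rank-width* of $h$ is the least width of a layout. The *joint rank-width* of $h_1,\dots,h_d$ is defined in the same way from $\sum_t\rho_{h_t}$. For a half-product, the layout whose internal nodes are the sets $\{1,\dots,j\}$ has width at most one.

Like any cut-rank function, $\rho_h$ is symmetric and submodular and vanishes on $\emptyset$. For an integer-valued function with these properties that has a layout of width at most $k$, a layout of width at most $4k$ can be found in $2^{O(k)}n^{O(1)}$ operations and function evaluations ([22]; see [18, Theorem 5.3]). Thus no layout need be supplied. We assume $k\ge1$ throughout.

### 2.1. DP

The dynamic program (DP) combines partial assignments from the leaves upward. Let $S$ be a node, let $\bar S=V\setminus S$, and let $h_S$ be the sum of the terms of (1) whose variables all lie in $S$. For an assignment $x$ to $S$, an index $j\in\bar S$ and $\beta\in D_j$, define
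$$\phi_j(x,\beta)=\sum_{i\in S}c_{ij}(x_i,\beta),\qquad \psi_{j,\beta}(x)=\phi_j(x,\beta)-\min_{\beta'}\phi_j(x,\beta'),$$
$$M(x)=h_S(x)+\sum_{j\in\bar S}\min_\beta\phi_j(x,\beta).$$
Every completion of $x$ pays $M(x)$. The number $\psi_{j,\beta}(x)$ is the surcharge for giving variable $j$ the value $\beta$.

**Lemma 1.** *For every assignment $y$ to $\bar S$,*
$$h(x,y)=M(x)+\sum_{j\in\bar S}\psi_{j,y_j}(x)+h_{\bar S}(y), \tag{2}$$
*and all terms on the right are nonnegative. Moreover, the vectors $z(x)$ with coordinates*
$$z_{j,\beta}(x)=\phi_j(x,\beta)-\phi_j(x,o_j)$$
*lie in an affine space of dimension at most $\rho_h(S)$, and*
$$\psi_{j,\beta}(x)=\max_{\beta'}\bigl(z_{j,\beta}(x)-z_{j,\beta'}(x)\bigr). \tag{3}$$

**Proof.** Nonnegativity, (2) and (3) follow from the definitions. Also,
$$z_{j,\beta}(x)=\sum_{i\in S}A_{(i,x_i),(j,\beta)}+\sum_{i\in S}\bigl(c_{ij}(o_i,\beta)-c_{ij}(o_i,o_j)\bigr).$$
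As a vector in $(j,\beta)$, the first sum lies in the row space of the submatrix defining $\rho_h(S)$. The second does not depend on $x$. □

The vectors $(\phi_j(x,\beta))_{j,\beta}$ may span a space of large dimension. Subtracting the minima collects everything not determined by $z(x)$ into the single number $M(x)$, while keeping all terms nonnegative.

### 2.2. FPTAS

Let $W$ be the set of positive table entries of $h$. We may assume $W\ne\emptyset$, since otherwise $h=0$. Put
$$T=\lceil n^2/\varepsilon\rceil,\qquad \Theta=\{tw/T:\ w\in W,\ t=1,\dots,2n^2T\}.$$
The *signature* of an assignment $x$ to $S$ records the truth values of all inequalities $M(x)\ge\theta$ and $\psi_{j,\beta}(x)\ge\theta$ with $\theta\in\Theta$. For $w\in W$, let $h^w=\min\{h,2n^2w\}$.

**Lemma 2.** *At a node $S$ there are at most $(5N^8/\varepsilon)^{\rho_h(S)+1}$ signatures. If $x$ and $x'$ have the same signature, then*
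$$|h^w(x,y)-h^w(x',y)|<\varepsilon w/n$$
*for every $w\in W$ and every assignment $y$ to $\bar S$.*

**Proof.** We have $|W|\le N^2$ and $T\le2n^2/\varepsilon$, so $|\Theta|\le4N^6/\varepsilon$. By (3), the part of the signature concerning $\psi$ is determined by at most $m=N^2|\Theta|$ inequalities $z_{j,\beta}-z_{j,\beta'}\ge\theta$. In dimension $r$, a family of $m$ closed half-spaces has at most $\sum_{i\le r}\binom mi\le(m+1)^r$ membership patterns. Lemma 1 allows $r=\rho_h(S)$. The part concerning $M$ has at most $|\Theta|+1$ values. This gives the count.

Now compare (2) for $x$ and $x'$. At most $n$ terms depend on the partial assignment. If one of them is at least $2n^2w$, so is its counterpart. By nonnegativity, both values of $h^w$ then equal $2n^2w$. Otherwise, corresponding terms lie in the same interval $[tw/T,(t+1)w/T)$. The two values of $h$, and hence of $h^w$, then differ by less than $nw/T\le\varepsilon w/n$. □

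The procedure takes pairwise costs $h_1,\dots,h_d$ on the same variables, and a separable function $\ell(x)=\sum_i\ell_i(x_i)$ with rational values of any sign. A signature now means the list of the $d$ individual signatures. For a partial assignment, $\ell$ is summed over the assigned variables.

**Procedure PAIR:**

*Step 0:* Find a layout. Set $\Omega_{\{i\}}=D_i$ for every leaf.

*Step 1:* For each internal node $S$, after treating its children $S_1$ and $S_2$:

(a) Form all assignments in $\Omega_{S_1}\times\Omega_{S_2}$.

(b) For each signature that occurs, put into $\Omega_S$ one assignment with that signature and the least $\ell$.

*Step 2:* Return $\Omega_V$.

**Theorem 1.** *Suppose that the pairwise costs $h_1,\dots,h_d$ have joint rank-width at most $k$. Then PAIR uses $(N/\varepsilon)^{O(k+d)}$ arithmetic operations on numbers of polynomial length. For every assignment $x$, there is an $\tilde x\in\Omega_V$ with*
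$$\ell(\tilde x)\le\ell(x),\qquad |h_t(\tilde x)-h_t(x)|\le\varepsilon h_t(x)\quad(1\le t\le d).$$
*In particular, for fixed $k$, minimizing or maximizing a pairwise cost of rank-width at most $k$ subject to a constraint $\ell(x)\le b$ admits an FPTAS.*

**Proof.** The layout has width at most $4k$. By Lemma 2, every list has at most $(5N^8/\varepsilon)^{4k+d}$ members. Signatures are computed directly from the tables, so the time bound follows.

Start with $x$ and visit the $n-1$ internal nodes in the order used by the procedure. At node $S$, replace the restriction of the current assignment to $S$ by the member of $\Omega_S$ with the same signature. This member exists because, by induction, the restrictions to the two children belong to their lists. The result is some $\tilde x\in\Omega_V$, and no replacement increases $\ell$.

Let $h$ be one of the costs. Summing the errors in Lemma 2 gives
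$$|h^w(\tilde x)-h^w(x)|<\varepsilon w\qquad\text{for every }w\in W. \tag{4}$$
If $h(x)>0$, let $w$ be the largest term of (1) at $x$. Then $w\le h(x)\le n^2w$, so $h^w(x)=h(x)$. By (4), $h^w(\tilde x)<2n^2w$, so $h^w(\tilde x)=h(\tilde x)$ as well. Thus $|h(\tilde x)-h(x)|<\varepsilon h(x)$.

If $h(x)=0$, take $w=\min W$. Then (4) gives $h(\tilde x)<w$, which forces $h(\tilde x)=0$.

For the last assertion, apply the guarantee to an optimal $x$ and return the best feasible member of $\Omega_V$. □

### 2.3. h-minimization via pairwise minimization

**Theorem 2.** *Fix $k$. Given a quadratic pseudo-boolean function $f$ with rational coefficients and rank-width at most $k$, one can find, in time polynomial in $L$ and $1/\varepsilon$, an $x$ with*
$$f(x)-f^*\le\varepsilon\bigl(f^*-C_2(f)\bigr).$$
*Hence minimizing $h=f+K$ admits an FPTAS on the instances with $K+C_2(f)\ge0$.*

**Proof.** Linear programming gives a quadratic posiform for $f-C_2(f)$. This is a pairwise cost with the same interaction matrix as $f$, so Theorem 1 applies. If $K+C_2(f)\ge0$, then $f^*-C_2(f)\le f^*+K=h^*$. □

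The theorem contains the earlier sufficient conditions for half-products. Positive half-products and the symmetric quadratic functions of [16] are quadratic posiforms. Under the monotonicity assumption of [9], the increment at stage $j$ is nonnegative, and is affine in the earlier variables for either value of $x_j$. An affine function that is nonnegative on the cube is a linear posiform, so $h$ is again a quadratic posiform. Finally, every half-product satisfies $C_2(f)\ge-P$ and $f^*\le-P/n$. Thus $f^*-C_2(f)\le n|f^*|$, and rescaling $\varepsilon$ covers the case where $|f^*|/|h^*|$ is polynomially bounded.

For an example at rank-width one, take arbitrary $\theta_{ij}\in[0,1]$ and $u_i\ge0$ in
$$h(x)=\sum_{i<j}q_ir_j\bigl(\theta_{ij}x_ix_j+(1-\theta_{ij})\bar x_i\bar x_j\bigr)+\sum_iu_i(x_i).$$
The positive and symmetric families correspond to $\theta\equiv1$ and $\theta\equiv1/2$. Theorem 2 covers every choice of the $\binom n2$ parameters $\theta_{ij}$.

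### 2.4. Remarks

1. The following coefficient matrices have rank-width at most $k$, whatever the linear terms are:
   - matrices of rank $k$;
   - sums of $k$ half-product matrices, of any signs, in a common order;
   - arbitrary weights on a graph of treewidth $k-1$, since there is a layout in which one bag covers the edges of each cut;
   - weights $q_iq_j$ on a graph of clique-width $k$ [21].

2. Theorem 1 preserves the value zero. Pairwise hard constraints can therefore be imposed as $h_2(x)=0$, provided the joint rank-width is bounded.

3. When the quadratic coefficients have bounded rank-width, Theorem 1 gives an FPTAS for weighted Min-UnCut, weighted Min-2CNF deletion, and quadratic knapsack with nonnegative profits. For weighted minimum bisection, add $h_2=\sum_ix_i$ and take $\varepsilon<1/n$. For sparsest cut with capacities and demands of bounded joint rank-width, minimize $h_1/h_2$ over the members of $\Omega_V$ with $h_2>0$.

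4. Larger domains model more machines. Consider weighted completion time on $m$ machines with speeds $v_\alpha$, and jobs with lengths $t_j$ and weights $w_j$ numbered by nondecreasing $t_j/w_j$. Put $c_{ij}(\alpha,\alpha)=t_iw_j/v_\alpha$ for each machine $\alpha$, and zero elsewhere. The rank-width is at most $m$, even with an extra label for rejection. Arbitrary nonnegative assignment costs and a budget constraint can be added.

5. We have not optimized the exponents. The specialized schemes of [9,15,17] remain faster on the instances they cover.

## 3. Spin minimization

A *spin cost* is a function of $s\in\{-1,1\}^n$ of the form
$$h(s)=\sum_iu_i(s_i)+\sum_{i<j}\bigl(|a_{ij}|-a_{ij}s_is_j\bigr),$$
where $u_i\ge0$ and the $a_{ij}=a_{ji}$ have any signs. Examples are weighted Min-UnCut and the energy of an Ising model above its termwise lower bound. So are the symmetric quadratic functions arising from weighted earliness–tardiness and two-machine weighted completion time. For spin costs we remove $k$ from the exponent of the input length.

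### 3.1. DP

As in [20], we use a shallow decomposition to limit the accumulation of error. The following is a weak form of a known balancing result [6].

**Lemma 3.** *A layout of width $k$ can be converted in polynomial time into one of width at most $6k$ and height $O(\log n)$.*

**Proof.** In a tree of maximum degree three with $m\ge2$ marked leaves, some edge has at most $2m/3$ of them on each side. We split the given tree recursively by deleting edges. In each piece, regard the incident deleted edges as pendant *boundary* leaves.

If a piece has at most five boundary leaves, split it with its variables marked. Each part has at most six boundary leaves. If a piece has six, split it with those marked. Each part then has at most five. Stop at pieces with one variable, discard pieces with none, and suppress nodes with one child.

The number of variables is multiplied by at most $2/3$ every two steps, which gives the height. The variables outside a piece form a union of at most six sets of cut rank at most $k$. Symmetry and submodularity give the width. □

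At a node $S$, let $B=(a_{ij})_{i\in S,j\in\bar S}$. For $s\in\{-1,1\}^S$, define its *field* and *defect* by
$$\zeta(s)=B^{\mathsf T}s,\qquad \operatorname{def}(s)=\sum_{i,j}|B_{ij}|-\|\zeta(s)\|_1.$$
The quantities of Lemma 1 become
$$M(s)=h_S(s)+\operatorname{def}(s),\qquad \psi_{j,\beta}(s)=|\zeta_j(s)|-\beta\zeta_j(s). \tag{5}$$
The next lemma shows that the fields of small defect lie in a few small clusters, however large the entries of $B$ are.

**Lemma 4.** *Let $B$ have rank at most $r$, let $U,\eta>0$, and put $p=2^r+1$. A family of sign vectors of defect at most $U$, whose fields are pairwise more than $\eta U$ apart in the $\ell_1$-norm, has at most $2^r(1+4p/\eta)^r$ members.*

**Proof.** We first show that among any $p$ vectors $s^1,\dots,s^p$ of defect at most $U$, two have fields within distance $2pU$.

Choose sign vectors $y^t$ with $\langle\zeta(s^t),y^t\rangle=\|\zeta(s^t)\|_1$. The defect of $s^t$ is twice the sum of $|B_{ij}|$ over the entries with $B_{ij}s_i^ty_j^t<0$. Call an entry *bad* if this inequality holds for some $t$. The bad entries have total absolute value at most $pU/2$.

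Multiply row $i$ of $B$ and all $s_i^t$ by $s_i^1$. Likewise, multiply column $j$ and all $y_j^t$ by $y_j^1$. This preserves the rank, the bad entries and the distances between fields. We may thus assume that $s^1$ and $y^1$ are all-ones vectors.

Give row $i$ the *type* $(s_i^1,\dots,s_i^p)$ and column $j$ the type $(y_j^1,\dots,y_j^p)$. A nonzero entry that is not bad is positive, and its row and column have the same type.

For $\tau,\sigma\in\{-1,1\}^p$, let $G_{\tau\sigma}$ be the sum of the entries with row type $\tau$ and column type $\sigma$. The matrix $G$ has rank at most $r$. Let $w_\tau$ be the total absolute value of the entries in rows of type $\tau$, and let $e_\tau$ be the part due to bad entries. Then
$$G_{\tau\tau}-\sum_{\sigma\ne\tau}|G_{\tau\sigma}|\ge w_\tau-2e_\tau.$$
Call $\tau$ *heavy* if $w_\tau>2e_\tau$. The principal submatrix of $G$ on the heavy types is strictly diagonally dominant, hence nonsingular. So at most $r$ types are heavy. The rows of the other types have total absolute value at most $2\sum_\tau e_\tau\le pU$.

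Each $s^t$ is constant on the rows of a given type. Since $p>2^r$, two of the vectors agree on all rows of heavy type. Their fields are within distance $2pU$, as claimed.

Now take a maximal subfamily whose fields are pairwise more than $2pU$ apart. It has at most $2^r$ members, and the balls of radius $2pU$ around their fields cover all fields of the family. The fields lie in the row space of $B$, which has dimension at most $r$. By comparing volumes in this space, each ball contains at most $(1+4p/\eta)^r$ points that are pairwise more than $\eta U$ apart. □

### 3.2. FPTAS

**Procedure SPIN:**

*Step 0:* Find a layout and balance it by Lemma 3. Let $H$ be its height and $\delta=\varepsilon/(8H)$. Set $\Omega_{\{i\}}=\{-1,1\}$.

*Step 1:* For each internal node $S$ with children $S_1,S_2$, in order of decreasing depth:

(a) Sort $\Omega_{S_1}\times\Omega_{S_2}$ by nondecreasing $M$.

(b) Scan this list. Add $s$ to $\Omega_S$ unless some $s'$ already added satisfies $\|\zeta(s)-\zeta(s')\|_1\le\delta M(s)$.

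*Step 2:* Return the best member of $\Omega_V$.

**Theorem 3.** *For a spin cost of rank-width at most $k$, SPIN returns an $s$ with $h(s)\le(1+\varepsilon)h^*$ in time $2^{O(k^2)}\varepsilon^{-O(k)}L^{O(1)}$. All implied constants are absolute.*

**Proof.** Suppose that $s$ is discarded in favor of $s'$. Then $M(s')\le M(s)$. By (2) and (5), every completion $y$ satisfies
$$h(s',y)\le h(s,y)+2\|\zeta(s)-\zeta(s')\|_1\le h(s,y)+2\delta M(s).$$

Start with an optimal assignment and make replacements as in Theorem 1, one depth at a time. Let $s$ be the full assignment before a given depth is treated. The nodes at that depth are disjoint, so a replacement at one does not change the restrictions to the others. For each such node $S$, the number $M(s|_S)$ is at most the sum of the terms of $h(s)$ that involve a variable of $S$. Each term involves at most two of these nodes, so $\sum_SM(s|_S)\le2h(s)$. One depth therefore multiplies the cost by at most $1+4\delta$. The total factor is
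$$(1+4\delta)^H\le e^{\varepsilon/2}\le1+\varepsilon.$$

For the running time, scale the data to integers. The positive values of $M$ then lie in $O(L)$ intervals $(U/2,U]$. Retained assignments with $M$ in one interval have defect at most $U$ by (5), and their fields are more than $\delta U/2$ apart. Lemma 4 applies with $r\le24k$ and $\eta=\delta/2$. Retained assignments with $M=0$ have defect zero and distinct fields, so the lemma applies to them with a sufficiently small $U$. Hence
$$|\Omega_S|\le O(L)\,2^{O(k^2)}(H/\varepsilon)^{O(k)}.$$
The work per node is at most the cube of this bound times a fixed polynomial in $L$. Finally, $H=O(\log n)$ and $(\ln n)^m\le m!\,n$, so $H^{O(k)}\le2^{O(k^2)}n$. □

The same time bound holds for Max-Cut with nonnegative weights of rank-width at most $k$, because the minimum uncut weight is at most the maximum cut weight.

## 4. Limits of approximation

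### 4.1. The constant

Write $F\succeq G$ if $F-G$ has a posiform of degree at most three, which we call a cubic posiform. Up to such a difference, half-products can represent every quadratic function.

**Lemma 5.** *Given a quadratic pseudo-boolean function $g$ with integer coefficients, one can construct in polynomial time a half-product $f$, integers $K$ and $\Lambda\ge1$, and a vector $y(x)$ of literals, such that $h=f+K$ satisfies*
$$h(x)\succeq\Lambda g(y(x)),\qquad h^*=\Lambda g^*.$$

**Proof.** Let $g_{uv}$ be the coefficient of $y_uy_v$ in $g$. Form a sequence $x_1,\dots,x_n$ of copies of the variables of $g$. It starts with two copies of each variable. Then, for each pair $u<v$, it has three consecutive copies of $y_v,y_u,y_v$, in that order. Let $y(x)$ consist of the first copies. Call $x$ *consistent* if all copies of each variable agree.

*Enforcing consistency.* Link each copy to the next copy of the same variable, and number the links $e=1,2,\dots$. For link $e$, let $d_e\in\{-1,0,1\}$ be the later copy minus the earlier one. Define
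$$Z(x)=\sum_e3^ed_e=\sum_jw_jx_j.$$
Each $w_j$ is, up to sign, a power of three or a difference of two distinct powers. Thus $w_j\ne0$. Also $\sum_jw_j=0$.

If $d_{e'}=x_i-x_j$, then
$$d_e^2+d_ed_{e'}=\left[\tfrac12d_e^2+d_e(x_i-\tfrac12)\right]+\left[\tfrac12d_e^2-d_e(x_j-\tfrac12)\right].$$
Each bracket is a nonnegative function of at most three variables. Hence $d_ed_{e'}\succeq-d_e^2$, and
$$Z^2\succeq\sum_e\Bigl(3^{2e}-2\sum_{e'<e}3^{e+e'}\Bigr)d_e^2=\sum_e3^{e+1}d_e^2\succeq\sum_ed_e^2. \tag{6}$$

*Reproducing $g$.* Put $\Lambda=\prod_j|w_j|$ and $Q_j=\sum_{i<j}w_ix_i$. If the triple for $u<v$ occupies positions $j,j+1,j+2$, set
$$b_{j+2}=-b_j=\Lambda g_{uv}/w_{j+1}.$$
Set all other $b_j$ to zero. For consistent $x$, this triple satisfies
$$x_{j+2}Q_{j+2}-x_jQ_j=w_jy_v+w_{j+1}y_uy_v.$$
We can therefore add an integer affine function to $\sum_jb_jx_jQ_j$ and obtain a function $G$ that equals $\Lambda g(y(x))$ at every consistent $x$.

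Let $\Gamma$ be the sum of the absolute values of the coefficients of $G$. For arbitrary $x$, let $\hat x$ be the consistent vector with the same first copies. Each $x_j-\hat x_j$ is a sum of distinct $d_e$, and
$$x_ix_j-\hat x_i\hat x_j=(x_i-\hat x_i)x_j+\hat x_i(x_j-\hat x_j).$$
So a monomial of $G$ with coefficient $\gamma$ contributes to $G(x)-G(\hat x)$ a sum of terms $\gamma d_e$ or $\gamma d_ex_l$, with each link occurring at most twice. Since $\pm d_e\succeq-d_e^2$ and $\pm d_ex_l\succeq-d_e^2$, we get
$$G(x)\succeq\Lambda g(y(x))-2\Gamma\sum_ed_e^2. \tag{7}$$

Let $\mu=2\Gamma+\max_j|b_j|+1$ and $h=\mu Z^2+G$. By (6) and (7), $h(x)\succeq\Lambda g(y(x))$. Equality holds at consistent vectors, so $h^*=\Lambda g^*$.

*Obtaining the signs.* For $i<j$, the coefficient of $x_ix_j$ in $h$ is $w_i(2\mu w_j+b_j)$, and the second factor has the sign of $w_j$. Complement every variable with $w_j<0$. This preserves posiforms and their degrees. The quadratic coefficients become $q_ir_j$, where $q_i=|w_i|$ and $r_j=|2\mu w_j+b_j|$.

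In the new variables, $Z=\sum_jq_jx_j-\sigma$, where $\sigma=\frac12\sum_jq_j\ge\max_jq_j$. The linear coefficient of $x_j$ in $\mu Z^2$ is $\mu(q_j^2-2\sigma q_j)\le-\mu$. Its linear coefficient in $G$ has absolute value at most $\Gamma$. Thus every linear coefficient of $h$ is negative, and $h$ is a half-product plus a constant. □

**Theorem 4.** *For $h=f+K$ with $f$ a half-product in $n$ variables, both of the following tasks are NP-hard:*

(a) *finding $x$ with $h(x)\le2^nh^*$, on instances with $K+C_3(f)\ge1$;*

(b) *finding $x$ with $h(x)-h^*\le\frac12|h^*|$, when $K>0$ and a point at which $h$ is negative is supplied.*

**Proof.** (a) Take an instance of the NP-complete problem 1-in-3 SAT. For each clause $c$, let $z_c$ be the sum of its three literals minus one, and put $g=\sum_cz_c^2$. Then $g$ is quadratic, $g\succeq0$, and $g^*=0$ exactly when the instance is satisfiable.

Let $h_0$ be the function given by Lemma 5, and set $h=2^nh_0+1$. This is a half-product plus a constant, and $h\succeq1$. Its minimum is $1$ for a satisfiable instance and exceeds $2^n$ otherwise.

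(b) Take a Subset Sum instance with target $b\ge2$ and positive integers $w_1,\dots,w_{n-1}\le b$. Add $w_n=b+1$ and put
$$h(x)=2^n\Bigl(\bigl(\textstyle\sum_iw_ix_i-b\bigr)^2-1\Bigr)-1.$$
Since $w_i\le2b$, this is a half-product plus the positive constant $2^n(b^2-1)-1$. Selecting only item $n$ gives $h=-1$. A subset with sum $b$ cannot contain item $n$, and it gives $h=-2^n-1$. Every other subset gives $h\ge-1$. The required approximation therefore decides the instance. □

Theorems 2 and 4(a) show that, unless P = NP, the roof dual is the last bound in the hierarchy of [4] whose nonnegativity guarantees an FPTAS. Part (b) gives a negative answer for the case left open in [9, Section 3.1], where $K$ is positive and a negative upper bound on $h^*$ is known.

### 4.2. The rank-width

We use two consequences of ETH. First, for some $c_0>0$, 1-in-3 SAT with $m$ clauses cannot be solved in $O(2^{c_0m})$ time. This follows from the sparsification lemma [14] and the standard linear-size reduction from 3-SAT. Second, $k$-Clique on $\nu$ vertices cannot be solved in $F(k)\nu^{o(k)}$ time for any computable $F$ [5].

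**Theorem 5.** *Assume ETH.*

(a) *There is a $c>0$ such that, for every fixed $k\ge1$, spin costs of rank-width at most $k$ have no approximation scheme running in $L^{O(1)}\varepsilon^{-ck}$ time.*

(b) *For no computable $F$ can one decide in $F(k)L^{o(k)}$ time whether a pairwise cost of rank-width at most $k$ has minimum zero. This holds with three values per variable, and so rules out every finite approximation ratio in that time.*

**Proof.** (a) Divide the clauses of a 1-in-3 SAT instance into $k$ groups of size at most $\lceil m/k\rceil$. Number the clauses within each group from zero. Let $z_{t,i}\in\{-1,0,1,2\}$ be the sum of the literals of clause $i$ in group $t$, minus one, and put $Z_t=\sum_i4^iz_{t,i}$. Considering the first nonzero digit modulo four shows that $Z_t=0$ only if all its digits vanish.

Thus $g=\sum_tZ_t^2$ takes nonnegative integer values and has a zero exactly when the instance is satisfiable. All its cut ranks are at most $k$. In spin variables, its constant term is nonnegative, and its coefficients have total absolute value at most $C=k\,16^{\lceil m/k\rceil}$. Hence $g+C$ is a spin cost.

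Approximating $g+C$ with $\varepsilon=1/(2C)$ decides satisfiability. For fixed $k$, this would take $m^{O(1)}16^{cm}$ time, which is impossible if $c<c_0/4$.

(b) A *selector* for a list has one variable in $\{0,1,2\}$ for each item. Charge one unit for each consecutive pair of values other than $00,01,12,22$. Also charge one if the first value is $2$, and one if the last is $0$. The assignments of cost zero are exactly the sequences $0\cdots012\cdots2$. The position of the $1$ selects an item.

Given a graph on $\{1,\dots,\nu\}$, introduce $k$ selectors of a vertex. For each $1\le a<b\le k$, introduce a selector $ab$ of an ordered edge. If selector $a$ has value $1$ at $u$ and selector $ab$ has value $1$ at $(e_1,e_2)$, charge $(u-e_1)^2$. Charge $(u-e_2)^2$ in the same way between selectors $b$ and $ab$. The minimum is zero exactly when the graph has a $k$-clique.

Expanding the squares writes the charges between a vertex selector and the edge selectors as three products of two separable functions. Each product contributes at most two to any cut rank. List the variables selector by selector. Every prefix then has cut rank at most $6k+2$, and every singleton has cut rank at most two. The rank-width is thus $O(k)$, while $L$ is polynomial in $k$ and $\nu$. The lower bound for Clique applies. □

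We finally ask whether a weaker assumption on cut ranks could suffice. The formulation is modeled on Grohe's theorem for treewidth [10]. For a symmetric rational matrix $A$, let $\rho_A(S)=\operatorname{rank}A[S,\bar S]$. For a class $\mathcal A$ of such matrices, let $\Pi(\mathcal A)$ consist of the pairwise costs $h$, with arbitrary finite domains, for which some $A\in\mathcal A$ indexed by the variables of $h$ satisfies $\rho_h(S)\le\rho_A(S)$ for all $S$.

**Theorem 6.** *Assume $\mathrm{FPT}\ne\mathrm W[1]$, and let $\mathcal A$ be recursively enumerable. Minimization over $\Pi(\mathcal A)$ admits an FPTAS if and only if $\mathcal A$ has bounded rank-width.*

**Proof.** Sufficiency is Theorem 1. For necessity we use a theorem of Oum and Seymour [22, Section 5]. Let $\rho$ be integer-valued, symmetric and submodular, with $\rho(\emptyset)=0$ and $\rho(\{i\})\le1$ for all $i$. If every layout has width greater than $m$, then there is a set $X$ of size $m$ with
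$$\rho(S)\ge\min\{|S\cap X|,|X\setminus S|\}\qquad\text{for all }S. \tag{8}$$

Suppose that $\mathcal A$ has unbounded rank-width. Take an instance of $k$-Clique on $\{0,\dots,\nu-1\}$, and let $m=k+\binom k2$. Enumerate $\mathcal A$ until a matrix $A$ and an $m$-element set $X$ satisfying (8) for $\rho_A$ are found. The time for this depends only on $k$.

On $X$, place variables $v_1,\dots,v_k\in\{0,\dots,\nu-1\}$ and, for $a<b$, variables
$$e_{ab}\in\{\nu u+v:\ u,v\text{ adjacent}\}.$$
Give every other variable a one-element domain. The function
$$g=\sum_{a<b}(\nu v_a+v_b-e_{ab})^2$$
has a zero exactly when there is a $k$-clique. It is a quadratic polynomial in the $m$ scalar variables on $X$. Therefore
$$\rho_g(S)\le\min\{|S\cap X|,|X\setminus S|\}\le\rho_A(S).$$

Add a constant to each table of $g$ to make it nonnegative. This gives $g+C\in\Pi(\mathcal A)$, with $C\ge1$ polynomial in $k$ and $\nu$. An FPTAS run with $\varepsilon=1/(2C)$ would decide $k$-Clique in $F(k)\nu^{O(1)}$ time for a computable $F$, contrary to the assumption. □

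## 5. Conclusion

Two properties suffice for an FPTAS: a representation by nonnegative pairwise terms, and bounded rank-width of the interactions. The representation itself need not have low rank. For half-products this covers every constant certified by the roof dual, whereas the next bound in the hierarchy already admits NP-hard instances. For unrestricted domains, the width assumption is necessary in the sense of Theorem 6.

Two questions remain. We do not know whether the running time of Theorem 3 can be achieved for all quadratic posiforms; under ETH, Theorem 5(b) excludes it for three-valued variables. Also, Theorem 6 concerns classes defined by rank bounds. A classification for classes of prescribed coefficient matrices would have to account for other tractable cases, such as submodular functions.
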